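# Byzantine-Resilient Secure Aggregation at the Minimax Rate with No Leakage Beyond the Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation lets a server learn the sum of the users' updates and nothing else. Byzantine-resilient protocols weaken this guarantee. They disclose pairwise distances or other statistics, and even the output of a robust rule depends on more than the honest sum. We show that this disclosure is unnecessary, and we determine the cost of removing it. Consider $N$ users, up to $A$ of them Byzantine, whose honest updates in $\mathbb R^d$ have sub-Gaussian noise level $\sigma$ and heterogeneity $\zeta$. Among all rules whose output can be simulated from the honest sum within statistical distance $\delta\le N^{-2}$, the minimax error is
$$\Theta\Big(\sigma\sqrt{d/N}+\tfrac AN\big(\zeta+\sigma\sqrt{\log(1/\delta)}\big)\Big)$$
whenever $A/N$ is bounded away from $1/2$. The error caused by the attackers is therefore independent of the model dimension. The optimal rule selects users from pairwise distances and takes time exponential in $N$. For $A\le N/5$, we also give a deterministic polynomial-time rule with the same privacy, which attains the same accuracy with high probability when the dimension is large.

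## I. Introduction

In federated learning, a server trains a model by repeatedly averaging updates that users compute on their own data. Two requirements shape this averaging step. Individual updates should remain private, which secure aggregation achieves by revealing only their sum [2]. The average should also withstand Byzantine users, which robust aggregation achieves by comparing updates and discarding outliers [3].

So, Güler and Avestimehr [1] brought these requirements together in the single-server framework BREA. The server recovers all pairwise distances, runs multi-Krum, and receives the sum of the selected updates. Later protocols reduce the communication or the side information. Hou et al. [4] ask how little a robust protocol can reveal, and name the guarantee of plain secure aggregation as the ideal.

Better cryptography cannot reach this ideal by itself. Even with every intermediate value hidden, multi-Krum outputs the sum over a data-dependent subset of the honest users. An attacker can also place an update near the rejection threshold of a rule, so that the decision on it depends on the honest data. The known protocols that avoid both effects check each update against a public bound. That bound must admit honest noise of norm $\sigma\sqrt d$, so the attackers can shift the average by order $(A/N)\sigma\sqrt d$. This leads to the question: *"How accurate can Byzantine-resilient aggregation be if it reveals no more than the sum of the honest updates?"*

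We answer this question up to constant factors, for independent sub-Gaussian updates that need not be identically distributed. Our framework, sum-only Byzantine-resilient aggregation (SOBRA), uses the fact that attackers in a secure protocol do not see the honest updates. It repeatedly draws a suspicious group of users from a Gibbs distribution and removes that group. We design the distribution so that groups containing an honest user have negligible total weight, whatever the attackers submit. The weights of all other groups depend on the honest updates only through their sum, so the whole execution can be simulated from that sum. Secrecy is needed only for privacy. The accuracy guarantee also holds against attackers who know every update.

We prove a matching converse for all rules, including those evaluated by a trusted party. Table I compares the guarantees.

**Table I.** Order of the error beyond the sampling term $\sigma\sqrt{d/N}$, for identically distributed users and a small Byzantine fraction $\varepsilon=A/N$. The first two rows need only bounded variance.

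| Approach | Disclosed about honest updates | Error |
|---|---|---|
| BREA [1] | distances and a subset sum | $\sigma\sqrt{Nd}$ |
| Egger and Bitar [6] | distances and a robust aggregate | $\sigma\sqrt{\varepsilon d}$ |
| Norm checks [10], [11] | the sum and validity bits | at least $\varepsilon\sigma\sqrt d$ |
| **SOBRA** | **the sum, up to distance $\delta$** | $\varepsilon\sigma\sqrt{\log(1/\delta)}$ |
| Optimum without privacy [13] | everything | $\varepsilon\sigma\sqrt{\log(1/\varepsilon)}$ |

The results have three limitations. Our rules need upper bounds on the noise and the heterogeneity. The probability in the privacy guarantee includes the sampling noise of the honest users. Finally, our polynomial-time rule reaches the optimal rate only in part of the parameter range. For identically distributed users, it suffices that $d$ is at least of order $(A^4/N^2)\log(N/\delta)$.

## II. Related Work

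Disclosure of the sum alone is the standard requirement for secure aggregation [2], [12]. With Byzantine users, BREA [1], ByzSecAgg [5], the scheme of Egger and Bitar [6], and the two-server protocol of [7] disclose pairwise distances. PriRoAgg [4] permits sums of auxiliary functions of the updates. The protocol of [8] hides intermediate values but releases a trust-weighted aggregate, and RADAR [9] proves security relative to an explicit leakage function. EIFFeL [10] and RoFL [11] validate each update separately. To our knowledge, no published rule combines dimension-free robustness with an output that can be simulated from the honest sum.

Dimension-free error without privacy is well understood [13]. Our accuracy proof uses the resilience argument of Steinhardt, Charikar and Valiant [14].

The closest technical work is that of Canonne et al. [15] on robust mean testing. They use conditions on subset sums and pairwise inner products, together with the fact that obliviously chosen outliers are nearly orthogonal to clean samples. We borrow these ideas. They also observe that ordinary filtering creates dependence between clean and corrupted points, and they control it by sample splitting. We need a stronger property: every clean point must survive, and all decisions must be simulatable from the clean sum.

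Our sampling step has the form of the exponential mechanism [16], although the analysis does not use differential privacy. Detecting coordinated users by the similarity of their updates appears in [17].

Section III gives background and Section IV defines the problem. Section V describes SOBRA, Section VI contains the results and proofs, and Section VII concludes.

We write $[N]=\{1,\dots,N\}$ and $(r)_+=\max\{r,0\}$. Norms are Euclidean, logarithms are natural, and TV is total variation distance. A set used as a subscript of a vector denotes a sum, so $x_S=\sum_{i\in S}x_i$. Constants in $O(\cdot)$ are absolute.

## III. Background

At each iteration, the server broadcasts a model $\theta$, and honest user $i$ computes a stochastic gradient $w_i$ of its local cost. Let $B$ be the set of Byzantine users, with $|B|\le A$. Let $H=[N]\setminus B$ and $h=|H|$.

**Assumption 1.** For $i\in H$, $w_i=\mu_i+v_i$, where the $\mu_i$ are deterministic, the $v_i$ are independent, and
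$$\mathbb E\,e^{\langle u,v_i\rangle}\le e^{\sigma^2\|u\|^2/2}\quad\text{for all }u\in\mathbb R^d,\qquad \|\mu_i-\mu\|\le\zeta,\qquad \mu:=\mu_H/h .$$

Here $\sigma>0$, and $\mu$ is the gradient of the average honest cost. Identically distributed users, as in [1], have $\zeta=0$.

We use one standard tail bound. Suppose $\mathbb E e^{\langle u,v\rangle}\le e^{\nu^2\|u\|^2/2}$ for all $u$. For an independent standard Gaussian vector $g$,
$$\mathbb E e^{\|v\|^2/(4\nu^2)}=\mathbb E e^{\langle g,v\rangle/(\sqrt2\nu)}\le\mathbb E e^{\|g\|^2/4}\le e^{d/2}.$$
Markov's inequality then gives, for $\xi\ge0$,
$$\mathbb P\big[\|v\|>\nu(\sqrt{2d}+2\sqrt\xi)\big]\le e^{-\xi}.\tag{1}$$

## IV. Problem Formulation

Throughout, $1\le A<N/2$, and
$$\varepsilon=\frac AN,\qquad \omega=\frac{N-A}{N-2A}.$$
A *rule* $F$ is a randomized map applied to $N$ vectors, without knowledge of $B$. Its output contains an estimate $\hat w$ and anything else that is disclosed, such as the list of selected users. Write $\mathbf w=(w_i)_{i\in H}$, and let $\mathbf z$ be the tuple of Byzantine inputs. We evaluate a rule by two criteria.

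- **Robustness.** The error is $\operatorname{err}(F)=\sup(\mathbb E\|\hat w-\mu\|^2)^{1/2}$. The supremum is over $B$, over all laws satisfying Assumption 1, and over Byzantine inputs that may depend arbitrarily on $\mathbf w$.

- **Privacy.** The rule is *$\delta$-sum-private* if for every $B$ there is a randomized map $\mathrm{Sim}$ such that, for every law satisfying Assumption 1 and every fixed $\mathbf z$,
$$\mathrm{TV}\Big(\big(\mathbf w,F(\mathbf w,\mathbf z)\big),\ \big(\mathbf w,\mathrm{Sim}(w_H,\mathbf z)\big)\Big)\le\delta .\tag{2}$$

The simulator receives the honest sum $w_H$. It is told neither the distributions nor the local gradients $\mu_i$. Its output must pass as real even to an observer who holds every honest update. By averaging, (2) also covers random $\mathbf z$ independent of $\mathbf w$. The attackers may thus know all the honest distributions, but not the current samples.

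Existing selection rules fail (2) even when a trusted party evaluates them. For i.i.d. Gaussian updates, the sum over a nonempty proper subset of $H$ has a density given $w_H$, so a simulator produces it with probability zero. Multi-Krum always outputs such a sum when $B=\emptyset$, so its distance in (2) is $1$.

## V. The SOBRA Framework

Given $\delta\in(0,1)$, set
$$L=\log\frac{16N^2}{\delta}+\frac{4d}{N},\qquad a=10\sigma^2d,\qquad \gamma=4\zeta+12\sigma\sqrt L,$$
$$\beta=\frac L\gamma,\qquad \Gamma=\frac{\sqrt{aA}}{N-2A}+3\omega^3\gamma .$$

### A. Dithering

Each input is replaced by $x_i=w_i+n_i$, with independent $n_i\sim\mathcal N(0,4\sigma^2I)$. This costs only a constant factor in the sampling error. It ensures that no direction computed from the honest sum aligns with the noise of particular honest users.

### B. Group Scores

Let $U$ be the set of users not yet removed. Put $c_U=x_U/|U|$ and $r_i=x_i-c_U$. For $S\subseteq U$ of size $s\le A$, define
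$$D(S)=\big(\|r_S\|-\sqrt{as}\big)_+,\qquad W(s)=1+\frac{s}{N-2A},\qquad M_U(S)=\frac{D(S)-\Gamma s}{W(s)} .\tag{3}$$
Then $M_U(\emptyset)=0$ and $1\le W(s)\le\omega$.

The term $\sqrt{as}$ allows for the size of a sum of $s$ independent noise vectors, and $\Gamma$ is a charge per member. The denominator handles large attacks. Such an attack displaces $c_U$, which gives all honest residuals a common component of arbitrary size. Dividing by $W(s)$ adds a charge per member that grows with the attack and cancels this component.

The scores are functions of the pairwise distances, since $\|\sum_i\alpha_ix_i\|^2=-\frac12\sum_{i,j}\alpha_i\alpha_j\|x_i-x_j\|^2$ whenever $\sum_i\alpha_i=0$.

### C. User Selection and Aggregation

Let $\Phi(U)=\max\{\|r_S\|:S\subseteq U,\ |S|\le A\}$, with residuals taken about $c_U$.

**Algorithm 1 (SOBRA).**

1. Dither the inputs and set $U=[N]$.
2. Draw $S\subseteq U$ with $|S|\le A$, with probability proportional to $e^{\beta M_U(S)}$, and replace $U$ by $U\setminus S$. Repeat until $S=\emptyset$ or $|U|<N-A$.
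3. If $|U|<N-A$ or $\max_SM_U(S)>\gamma$, replace $U$ by a minimizer of $\Phi$ among all sets of at least $N-A$ users.
4. Output $U$ and $\hat w=c_U$.

Step 3 protects accuracy against attackers who know the honest updates. Against attackers who do not, it takes effect with probability at most $\delta$.

## VI. Theoretical Analysis

Write $\bar x=x_H/h$, and $y_i=x_i-\bar x$ for $i\in H$. The first lemma bounds the honest subset sums, both in norm and along any direction chosen from the honest sum.

**Lemma 1.** *Let $t=|T|$.*

*(i) For each $\xi\ge L$, with probability at least $1-2Ne^{-\xi}$, every $T\subseteq H$ satisfies $\|y_T\|\le\sqrt{at}+(\zeta+\sigma\sqrt{20\xi})\,t$.*

*(ii) There is an event $\mathcal E$, determined by the honest updates and dithers, with $\mathbb P[\mathcal E^c]\le3Ne^{-L}$ and the following properties. On $\mathcal E$, $\|y_T\|\le\sqrt{at}+\gamma t$ for all $T\subseteq H$. For every nonempty $T\subseteq H$ and every measurable map $p$ from $\mathbb R^d$ to the unit ball,*
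$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,e^{\beta|\langle p(x_H),y_T\rangle|}\Big]\le e^{Lt}.\tag{4}$$

*Proof.* (Norms) We have $\|\mathbb Ey_T\|\le\zeta t$. The vector $y_T-\mathbb Ey_T$ is a combination of the independent vectors $v_i+n_i$, with squared coefficients summing to $t(1-t/h)\le t$. Apply (1) with $\nu^2=5\sigma^2t$ and with $t\xi$ in place of $\xi$. A union bound costs at most $\sum_{t\ge1}N^te^{-t\xi}\le2Ne^{-\xi}$, which proves (i).

Let $\mathcal E$ be the event in (i) with $\xi=L$, intersected with $\{\|v_H\|/h\le3\sigma\sqrt L\}$. Since $2d/h\le4d/N\le L$, the latter event fails with probability at most $e^{-L}$ by (1).

(Directions) Decompose
$$y_T=\Big(\mu_T-t\mu-\frac thv_H\Big)+\Big(n_T-\frac thn_H\Big)+v_T .$$
On $\mathcal E$, the first term has norm at most $(\zeta+3\sigma\sqrt L)t=\gamma t/4$. It contributes a factor of at most $e^{Lt/4}$, after which we drop the indicator.

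The second term is Gaussian with covariance at most $4\sigma^2tI$. It is independent of $n_H$ and of all the $v_i$, and hence of $(x_H,v_T)$. Integrating it out contributes at most $e^{2\beta^2\sigma^2t}$.

For the third term, condition on $(v_i)_{i\in H\setminus T}$. Then $p(x_H)=q(v_T+n_H)$ for a fixed map $q$ into the unit ball. Also $n_H\sim\mathcal N(0,\tau^2I)$, with $\tau^2=4\sigma^2h$. Shifting the Gaussian variable and then integrating over $v_T$ gives
$$\begin{aligned}
\mathbb E\,e^{\beta\langle q(v_T+n_H),v_T\rangle}
&=\mathbb E\exp\Big(\Big\langle\beta q(n_H)+\frac{n_H}{\tau^2},v_T\Big\rangle-\frac{\|v_T\|^2}{2\tau^2}\Big)\\
&\le\mathbb E\exp\Big(\frac{\sigma^2t}2\Big\|\beta q(n_H)+\frac{n_H}{\tau^2}\Big\|^2\Big)\\
&\le e^{\beta^2\sigma^2t}\,\mathbb E\,e^{\sigma^2t\|n_H\|^2/\tau^4}\\
&=e^{\beta^2\sigma^2t}\Big(1-\frac t{2h}\Big)^{-d/2}\le e^{\beta^2\sigma^2t+td/(2h)} .
\end{aligned}$$
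The same bounds hold for $-p$. The left side of (4) is therefore at most
$$2\exp\Big(t\Big[\frac L4+3\beta^2\sigma^2+\frac d{2h}\Big]\Big).$$
Finally, $3\beta^2\sigma^2\le L/48$, $d/(2h)\le L/4$, and $2\le e^{L/4}$. ∎

The next lemma shows that adding honest users to a Byzantine group sharply reduces its weight. It places no restriction on the Byzantine vectors.

**Lemma 2.** *Let $U\supseteq H$ and $B'=U\cap B$. For $S\subseteq B'$, put*
$$\pi(S)=\frac{e^{\beta M_U(S)}}{Z},\qquad Z=\sum_{S\subseteq B'}e^{\beta M_U(S)} .$$
*Let $\lambda_t=t/(N-2A+t)$. There are vectors $p_{S,t}$ in the unit ball, depending only on $S$, $t$, $U$, $x_H$ and the Byzantine vectors, such that the following holds on $\mathcal E$. For all $S\subseteq B'$ and $T\subseteq H$ with $|T|=t\ge1$ and $|S|+t\le A$,*
$$\frac{e^{\beta M_U(S\cup T)}}{Z}\le\pi(S)^{1-\lambda_t}\,e^{-\omega Lt}\Big(1+e^{\beta|\langle p_{S,t},y_T\rangle|-Lt}\Big).\tag{5}$$

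*Proof.* Write $M=M_U$, $s=|S|$ and $m=\beta^{-1}\log Z$. Both $\emptyset$ and $B'$ contribute to $Z$, so $m\ge0$ and $m\ge M(B')$.

(Displacement of the center) Let $b=c_U-\bar x$. The residuals sum to zero and $r_H=-hb$, so $hb=r_{B'}$. By (3),
$$h\|b\|\le D(B')+\sqrt{aA}\le\omega m+\Gamma A+\sqrt{aA}.$$
We use $h\ge N-A$, the identity $A/(N-A)=1-1/\omega$, and $\Gamma/\omega=\sqrt{aA}/(N-A)+3\omega^2\gamma$. They give
$$\|b\|\le\frac m{N-2A}+\Gamma-3\omega^2\gamma .\tag{6}$$

(Effect of the honest members) We have $r_{S\cup T}=u+y_T$, where $u=r_S-tb$. Define
$$\ell=\sqrt{\|u\|^2+(\sqrt{at}+\gamma t)^2},\qquad p=p_{S,t}=u/\ell .$$
These depend on the honest vectors only through $x_H$. On $\mathcal E$ we have $\|u+y_T\|^2\le\ell^2+2\langle u,y_T\rangle$, and hence
$$\|u+y_T\|\le\frac{\|u+y_T\|^2+\ell^2}{2\ell}\le\ell+\langle p,y_T\rangle .$$
Since $\|u\|\le\sqrt{as}+D(S)+t\|b\|$, the triangle inequality in $\mathbb R^2$ gives
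$$\ell\le\sqrt{a(s+t)}+D(S)+t\|b\|+\gamma t .$$
Consequently,
$$D(S\cup T)\le D(S)+t\|b\|+\gamma t+|\langle p,y_T\rangle| .\tag{7}$$

(Comparison of weights) Substitute (6) into (7), and use $W(s+t)=W(s)+t/(N-2A)$. The terms $tm/(N-2A)$ and $t\Gamma$ cancel, leaving
$$W(s+t)\big(M(S\cup T)-m\big)\le W(s)\big(M(S)-m\big)-(3\omega^2-1)\gamma t+|\langle p,y_T\rangle| .$$
Put $X=\beta|\langle p,y_T\rangle|-Lt$. Multiplying by $\beta/W(s+t)$ and exponentiating yields
$$\frac{e^{\beta M(S\cup T)}}Z\le\pi(S)^{W(s)/W(s+t)}\exp\Big(\frac{X-(3\omega^2-2)Lt}{W(s+t)}\Big).$$
Now $W(s)/W(s+t)\ge1-\lambda_t$ and $\pi(S)\le1$. Since $1\le W(s+t)\le\omega$, we also have $(3\omega^2-2)/W(s+t)\ge\omega$ and $e^{X/W(s+t)}\le1+e^X$. This proves (5). ∎

We can now characterize the minimax error.

**Theorem 1.** *Let $1\le A<N/2$, $d\ge1$ and $0<\delta\le N^{-2}$. Define*
$$\Psi=\sigma\sqrt{\frac dN}+\frac AN\Big(\zeta+\sigma\sqrt{\log\frac1\delta}\Big).$$

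- *(Privacy) SOBRA is $\delta$-sum-private. For every fixed $\mathbf z$, it retains all honest users with probability at least $1-\delta$.*
- *(Robustness) $\operatorname{err}(\mathrm{SOBRA})=O(\omega^4\Psi)$.*
- *(Converse) Every $\delta$-sum-private rule $F$ has $\operatorname{err}(F)\ge\Psi/15$.*

**Remark 1.** The factor $\omega$ is bounded when $A/N$ is bounded away from $1/2$. Compared with the non-private optimum in Table I, sum-privacy only replaces $\log(N/A)$ by $\log(1/\delta)$. If $d\ge(A^2/N)\log(1/\delta)$, even this change is absorbed by the sampling error.

**Remark 2.** Letting $\delta\to0$ in the converse shows that a rule with $\delta=0$ has infinite error over this class of updates.

*Proof.* (Privacy) The simulator samples the dithers itself. From $w_H$ and $\mathbf z$, it obtains $x_H$ and the dithered Byzantine vectors. It runs Step 2 using only subsets of $U\cap B$, drawing from the distribution $\pi$ of Lemma 2. It skips Step 3 and outputs $U$ and $c_U$. Its set $U$ always contains $H$, so every quantity it needs is a function of $x_H$ and the Byzantine vectors. Both the simulator and the real algorithm make at most $A+1\le N$ draws.

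Couple the two executions with the same dithers, and condition on the Byzantine vectors. Consider the simulator's state $U$ before its $k$-th draw. Let $Z_k$ be the normalizer in Lemma 2. Let $Z_k'$ be the total weight of the subsets of $U$ that have size at most $A$ and meet $H$. Set $Z_k'/Z_k=0$ if the simulator has already stopped.

From state $U$, the real draw conditioned on avoiding $H$ has exactly the law $\pi$. So, while the executions agree, the real one can copy the simulator's draw except with probability $Z_k'/(Z_k+Z_k')\le Z_k'/Z_k$.

We bound this ratio in expectation. Fix $T\subseteq H$ of size $t\ge1$. There are at most $2^A$ subsets of $U\cap B$, so concavity gives
$$\sum_S\pi(S)^{1-\lambda_t}\le2^{A\lambda_t}\le2^{(\omega-1)t}\le e^{(\omega-1)Lt}.$$
The numbers $q(S)=\pi(S)^{1-\lambda_t}e^{-(\omega-1)Lt}$, for $|S|\le A-t$, therefore sum to at most $1$. By (5), on $\mathcal E$ the sets with honest part $T$ contribute to $Z_k'/Z_k$ at most
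$$e^{-Lt}\sum_Sq(S)\Big(1+e^{\beta|\langle p_{S,t},y_T\rangle|-Lt}\Big).\tag{8}$$

Using fresh randomness, choose $p=p_{S,t}$ with probability $q(S)$, and $p=0$ otherwise. Condition on this randomness and on the coins used for the simulator's draws. All of these are independent of the honest updates and dithers. Under this conditioning, $p$ is a function of $x_H$ alone, so (4) applies. The expectation of (8) on $\mathcal E$ is thus at most $2e^{-Lt}$. Summing over $T$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}Z_k'/Z_k\big]\le\sum_{t\ge1}2N^te^{-Lt}\le4Ne^{-L}.$$

If all draws agree, then $|U|\ge N-A$. Step 3 can then take effect only if $\emptyset$ was drawn while some score exceeded $\gamma$. At any one draw, this has probability at most $e^{-\beta\gamma}=e^{-L}$. Altogether, the two outputs differ with probability at most
$$3Ne^{-L}+4N^2e^{-L}+Ne^{-L}\le\delta .$$
Both executions use the same $\mathbf w$, which proves (2). The simulator's set contains $H$, which proves the retention claim.

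(Robustness) Let the Byzantine vectors be arbitrary, and let $U$ be the output set. If the test in Step 3 is not triggered, (3) gives
$$\Phi(U)\le\sqrt{aA}+\Gamma A+\omega\gamma\le\omega\sqrt{aA}+4\omega^3\gamma A=:\Phi_0 .$$
Otherwise $\Phi(U)\le\Phi(H)$. In both cases $|U|\ge N-A$. Hence $U\setminus H$ and $H\setminus U$ have at most $A$ elements each, and $|U\cap H|\ge N-2A$. The identity
$$|U\cap H|\,(c_U-\bar x)=r_{U\setminus H}-y_{H\setminus U}$$
now gives, in every execution,
$$\|c_U-\bar x\|\le\frac{\Phi_0+2\Phi(H)}{N-2A}\le\frac{2\omega}N\big(\Phi_0+2\Phi(H)\big).$$

Integrating the tail in Lemma 1(i) gives $(\mathbb E\,\Phi(H)^2)^{1/2}=O(\sqrt{aA}+\gamma A)$. Also $\mathbb E\|\bar x-\mu\|^2\le5\sigma^2d/h$. Since $\delta\le N^{-2}$, we have $\gamma=O(\zeta+\sigma\sqrt{\log(1/\delta)}+\sigma\sqrt{d/N})$. Combining these estimates gives $O(\omega^4\Psi)$.

(Converse) Fix $\Delta\in\mathbb R^d$ with $\|\Delta\|^2=\frac16\sigma^2\log(1/\delta)$. For $0\le k\le A$, define experiment $k$ as follows. All inputs are independent Gaussians with covariance $\sigma^2I$. The first $k$ have mean $\Delta$, and the others have mean
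$$\nu_k=\frac{A-k}{N-k}\,\Delta .$$

To compare experiments $k-1$ and $k$, take $B=\{1,\dots,k-1\}$. These inputs have the same law in both experiments, so we may fix their value $\mathbf z$. Let $P$ and $Q$ be the laws of the remaining inputs in experiments $k-1$ and $k$, respectively. Because
$$\Delta+(N-k)\nu_k=(N-k+1)\nu_{k-1},$$
the sum $w_H$ has the same law under $P$ and $Q$. So does $\mathrm{Sim}(w_H,\mathbf z)$.

Let $f(\mathbf w)\in[0,1]$ be the total variation distance between $F(\mathbf w,\mathbf z)$ and $\mathrm{Sim}(w_H,\mathbf z)$ for fixed $\mathbf w$. The law $P$ is i.i.d. Gaussian, so (2) gives $\mathbb E_Pf\le\delta$. The squared distance between the mean vectors of $P$ and $Q$ is
$$\|\Delta-\nu_k\|^2\Big(1-\frac1{N-k+1}\Big)\le\|\Delta\|^2 .$$
By Hölder's inequality,
$$\mathbb E_Qf\le(\mathbb E_Pf^{4/3})^{3/4}\Big(\mathbb E_P\Big[\Big(\frac{dQ}{dP}\Big)^4\Big]\Big)^{1/4}\le\delta^{3/4}e^{3\|\Delta\|^2/(2\sigma^2)}=\sqrt\delta .$$
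The outputs of $F$ in consecutive experiments are therefore within distance $\delta+\sqrt\delta$. Those in experiments $0$ and $A$ are within $A(\delta+\sqrt\delta)\le2/3$, since $N\ge3$.

Experiment $0$ is admissible with no attackers and $\mu=\varepsilon\Delta$. Experiment $A$ is admissible with $B=[A]$ and $\mu=0$. In one of them, $\|\hat w-\mu\|\ge\varepsilon\|\Delta\|/2$ with probability at least $1/6$. Thus
$$\operatorname{err}(F)\ge\tfrac1{12}\,\varepsilon\sigma\sqrt{\log(1/\delta)} .$$

The other two terms do not need privacy. The classical minimax risk for a Gaussian mean gives $\operatorname{err}(F)\ge\sigma\sqrt{d/N}$. Next, let $A$ inputs equal a fixed vector of norm $\zeta$, and let the rest be zero. This is admissible whether those $A$ users are honest or Byzantine, and the two values of $\mu$ differ by $\varepsilon\zeta$. Hence $\operatorname{err}(F)\ge\varepsilon\zeta/2$. Together, the three bounds give $\Psi\le15\operatorname{err}(F)$. ∎

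The guarantees extend to a full training run.

**Corollary 1.** *Let the average honest cost $C\ge0$ have a $\Lambda$-Lipschitz gradient. Suppose Assumption 1 holds at every iteration $j$, conditionally on the past, with $\mu=\nabla C(\theta^{(j)})$. Run SOBRA with $\delta\le N^{-2}$, and set $\theta^{(j+1)}=\theta^{(j)}-\hat w^{(j)}/\Lambda$. Then*
$$\frac1J\sum_{j=0}^{J-1}\mathbb E\|\nabla C(\theta^{(j)})\|^2\le\frac{2\Lambda C(\theta^{(0)})}J+O(\omega^8\Psi^2).$$
*If the Byzantine inputs depend only on earlier iterations and independent randomness, the whole sequence of outputs can be simulated from the honest sums within distance $J\delta$.*

*Proof.* Smoothness gives
$$C(\theta^{(j+1)})\le C(\theta^{(j)})-\frac{\|\mu\|^2}{2\Lambda}+\frac{\|\hat w^{(j)}-\mu\|^2}{2\Lambda}.$$
Take expectations and sum over $j$. For privacy, apply the coupling of Theorem 1 conditionally at each iteration, and take a union bound. ∎

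### A. Secure Evaluation and Complexity

We use the following theorem of Rabin and Ben-Or [18]. Given private channels and broadcast, $N$ parties can evaluate any finite randomized circuit with guaranteed output against fewer than $N/2$ malicious parties. The statistical error is exponentially small in a security parameter. The cost is polynomial in $N$, the circuit size and that parameter.

The users evaluate the rule in this way and report the output to the server. The joint view of the server and the Byzantine users can then be simulated from the output, and hence, by Theorem 1, from the honest sum. This covers collusion between the server and users, which is outside the model of [1]. Colluding users count towards $A$.

Circuits operate on quantized inputs, and we assume the word length accommodates the honest updates. By Hoeffding's lemma, the stochastic rounding of [1] with step $1/q$ preserves Assumption 1, with $\sigma^2$ replaced by $\sigma^2+1/(4q^2)$. Our results then apply to the quantized updates and their sum. Rounding each dither to within $\eta$ changes each score by at most $2A\eta$, and so adds $O(\beta A^2\eta)$ to the distance in (2).

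SOBRA spends $O(N^2d)$ operations on distances and $2^{O(N)}$ on selection. The next rule removes the exponential cost.

### B. The Pairwise SOBRA Framework

In high dimension, it suffices to examine groups of at most two users, and no dither is needed. Set
$$L'=\log\frac{2N^2}\delta,\qquad \kappa=\zeta+\sigma\sqrt{2L'},\qquad R=\zeta+\sigma\sqrt{2d}+2\sigma\sqrt{L'},$$
$$K=\min\Big\{\frac R\kappa,\ 1+\frac N7\Big\},\qquad\rho=\frac{R^2}K .$$
In this subsection, $w_j$ also denotes the input of a Byzantine user $j$, and we put $c_U=w_U/|U|$ and $r_i=w_i-c_U$. A pair $\{i,j\}\subseteq U$ has score $|\langle r_i,r_j\rangle|$. A singleton $\{i\}$ has score $\|r_i\|^2/K$.

**Algorithm 2 (Pairwise SOBRA).**

1. Set $U=[N]$.
2. While the largest score exceeds $144\rho$, remove the pair or singleton attaining it and recompute the scores. Break ties lexicographically, and perform at most $A$ removals.
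3. Output $U$ and $\hat w=c_U$.

**Theorem 2.** *Let $1\le A\le N/5$ and $0<\delta<1$. Algorithm 2 uses $O(N^2(d+A))$ operations and satisfies the following.*

- *(Robustness) With probability at least $1-\delta$, simultaneously for all Byzantine inputs,*
$$\Big\|\hat w-\frac{w_H}h\Big\|=O\Big(\sigma\sqrt{d/N}+\varepsilon\kappa+\varepsilon\sqrt{\kappa\sigma}\,d^{1/4}\Big).\tag{9}$$
*This is $O(\Psi)$ if $\delta\le N^{-2}$ and $d\ge(A^4/N^2)(\kappa/\sigma)^2$.*
- *(Privacy) The rule is $\delta$-sum-private. For every fixed $\mathbf z$, it retains all honest users with probability at least $1-\delta$.*

**Remark 3.** For $N=100$, $A=20$, $\zeta=0$ and $\delta=2^{-40}$, the condition asks for $d$ above about $1200$. The CIFAR-10 model in [1] has about $10^6$ parameters. We have not optimized the constants in (9).

*Proof.* The Gram matrix is computed once, and recentering it costs $O(N^2)$ per removal. This gives the operation count.

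Put $u_j=w_j-\mu$ for all $j$. Consider the conditions
$$\|u_i\|\le R,\qquad|\langle u_i,u_k\rangle|\le\kappa\|u_k\|\qquad(i,k\in H,\ i\ne k),\tag{10}$$
$$|\langle u_i,u_j\rangle|\le\kappa\|u_j\|\qquad(i\in H,\ j\in B).\tag{11}$$
By (1), each norm bound fails with probability at most $e^{-L'}$. For fixed $\mathbf z$, each inner product bound fails with probability at most $2e^{-L'}$, by independence and the scalar sub-Gaussian tail bound. So (10) and (11) hold together with probability at least $1-\delta$. The robustness proof uses only (10), which does not involve the attackers.

We record that $K\ge1$, and that $R\kappa$, $K\kappa^2$ and $R^2/N$ are all at most $\rho$.

(Robustness) We show by induction that every removal contains a Byzantine user. Let $H'=U\cap H$, $B'=U\cap B$ and $h'=|H'|$. By the induction hypothesis, no more honest than Byzantine users have been removed. Hence $h'\ge3N/5$ and $|B'|\le h'/4$.

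Let $\bar u=u_{H'}/h'$, and now write $y_i=u_i-\bar u$ for $i\in H'$. By (10), $|\langle u_i,\bar u\rangle|\le R\kappa+R^2/h'\le3\rho$. For distinct $i,k\in H'$, it follows that
$$\|\bar u\|^2\le3\rho,\qquad|\langle y_i,\bar u\rangle|\le6\rho,\qquad|\langle y_i,y_k\rangle|\le10\rho,\qquad\|y_i\|\le2R.\tag{12}$$

Let $m$ be the largest score and $b=c_U-\mu-\bar u$. Then $b=r_{B'}/h'$, and $r_i=y_i-b$ for $i\in H'$. For $i\in H'$ and $j\in B'$, expanding $b$ gives
$$|\langle r_i,b\rangle|\le\frac m4,\qquad|\langle r_j,b\rangle|\le\frac{(|B'|-1+K)\,m}{h'}\le\frac m2,\qquad\|b\|^2\le\frac m8.\tag{13}$$

Suppose $m>144\rho$. Expanding $\langle y_i,y_k\rangle=\langle r_i+b,r_k+b\rangle$ shows that an honest pair has score at most $10\rho+m/2+m/8<m$. An honest singleton has score at most $(8R^2+m/4)/K\le8\rho+m/4<m$. The maximizer therefore contains a Byzantine user, which completes the induction.

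After $A$ removals no Byzantine user remains, so the algorithm always ends with $m\le144\rho$. At that point,
$$h'^2\|b\|^2=\|r_{B'}\|^2\le144\,(AR^2+A^2\rho).$$
At most $A$ honest users were removed. Applying (12) to the initial set $H$ gives
$$h'^2\Big\|\frac{w_{H'}}{h'}-\frac{w_H}h\Big\|^2=\Big\|\sum_{i\in H\setminus H'}\Big(w_i-\frac{w_H}h\Big)\Big\|^2\le4AR^2+10A^2\rho .$$
Since $\rho\le R\kappa+7R^2/N$, we obtain
$$\|\hat w-w_H/h\|=O\big((R\sqrt A+A\sqrt{R\kappa})/N\big).$$
Substituting $R\le\sigma\sqrt{2d}+2\kappa$ proves (9). The last term of (9) is at most the first when $d\ge(A^4/N^2)(\kappa/\sigma)^2$.

(Privacy) Assume (10) and (11). Suppose that $H\subseteq U$ and $m>144\rho$. For $j\in B'$ we have $u_j=r_j+b+\bar u$, so
$$\|u_j\|\le\sqrt{Km}+\sqrt{m/8}+\sqrt{3\rho}\le2\sqrt{Km}.$$
By (11), every $i\in H$ then satisfies $|\langle y_i,u_j\rangle|\le2\kappa\|u_j\|\le4\sqrt{\rho m}$.

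Now $r_j=u_j-(h\bar u+u_{B'})/|U|$ and $|B'|\le|U|/5$. Using (12),
$$|\langle y_i,r_j\rangle|\le\frac65\cdot4\sqrt{\rho m}+6\rho<\frac{2m}5+\frac m{24}<\frac m2 .$$
Together with (13), this gives $|\langle r_i,r_j\rangle|<m$.

Honest pairs and singletons were excluded above, so every maximizer consists of Byzantine users only. By induction, $H\subseteq U$ throughout. The execution therefore coincides with one that examines only pairs and singletons in $B$. The scores and output of that execution are functions of $w_H$ and $\mathbf z$, so it serves as the simulator. ∎

## VII. Conclusion

We determined the minimax error of Byzantine-resilient aggregation under the privacy guarantee of plain secure aggregation. For sub-Gaussian updates, outliers can be removed without discarding any honest user and without disclosing more than the honest sum. The error caused by the attackers is independent of the dimension, and its growth as $\sqrt{\log(1/\delta)}$ is unavoidable.

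Three questions remain open. The first is whether a polynomial-time sum-private rule can avoid the $d^{1/4}$ term of (9) when $d$ is comparable to $N$. The second is how much must be revealed when $\sigma$ and $\zeta$ are unknown. The third is whether pairwise SOBRA has a dedicated protocol with communication close to that of plain secure aggregation.

## References

[1] J. So, B. Güler, and A. S. Avestimehr, "Byzantine-resilient secure federated learning," *IEEE J. Sel. Areas Commun.*, 2021; arXiv:2007.11115.

[2] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

[3] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," *NeurIPS*, 2017.

[4] S. Hou, S. Li, T. Jahani-Nezhad, and G. Caire, "PriRoAgg: Achieving robust model aggregation with minimum privacy leakage for federated learning," arXiv:2407.08954.

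[5] T. Jahani-Nezhad, M. A. Maddah-Ali, and G. Caire, "ByzSecAgg: A Byzantine-resistant secure aggregation scheme for federated learning based on coded computing and vector commitment," arXiv:2302.09913.

[6] M. Egger and R. Bitar, "Private aggregation for Byzantine-resilient heterogeneous federated learning," arXiv:2506.09870.

[7] L. He, S. P. Karimireddy, and M. Jaggi, "Secure Byzantine-robust machine learning," arXiv:2006.04747.

[8] Y. Xia, C. Hofmeister, M. Egger, and R. Bitar, "Byzantine-resilient secure aggregation for federated learning without privacy compromises," arXiv:2405.08698.

[9] "RADAR: Bounded-leakage robust aggregation for federated learning via post-submission projection sampling," arXiv:2612.48257.

[10] A. Roy Chowdhury, C. Guo, S. Jha, and L. van der Maaten, "EIFFeL: Ensuring integrity for federated learning," *ACM CCS*, 2022.

[11] H. Lycklama, L. Burkhalter, A. Viand, N. Küchler, and A. Hithnawi, "RoFL: Robustness of secure federated learning," *IEEE S&P*, 2023.

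[12] Y. Zhao and H. Sun, "Information theoretic secure aggregation with user dropouts," arXiv:2101.07750.

[13] I. Diakonikolas and D. M. Kane, *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

[14] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," *ITCS*, 2018.

[15] C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, "The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination," *FOCS*, 2023; arXiv:2307.10273.

[16] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[17] C. Fung, C. J. M. Yoon, and I. Beschastnikh, "The limitations of federated learning in sybil settings," *RAID*, 2020.

[18] T. Rabin and M. Ben-Or, "Verifiable secret sharing and multiparty protocols with honest majority," *STOC*, 1989.
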